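\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Signalling Competition and Social Welfare:\\ A Proof by Pairing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a signalling competition, $S\ge2$ sellers each choose a partition of the
possible variants of a good, each buyer then picks a seller, and the goods are
sold in second price auctions. For binary valuations and a uniform prior,
Polevoy, Smorodinsky and Tennenholtz proved that the resulting social welfare is
at most $1+1/S$ times that of any revenue maximizing monopolist. We give a short
proof of this theorem, with no case analysis. It rests on one explicit optimal
partition: match as many as possible of the variants wanted by a single buyer
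into pairs wanted by two different buyers, and disclose all other variants. The
same partition gives their second bound, that competition gains nothing if the
monopolist breaks ties in favor of welfare.
\end{abstract}

\section{Introduction}

Competition among sellers is commonly expected to improve the allocation of
goods. When sellers compete through the information they disclose, this is less
clear. A seller with rivals may disclose more, but she also has fewer bidders.

Polevoy, Smorodinsky and Tennenholtz \cite{PST} weighed these two effects in a
multi-seller version of the display advertising model of Emek et al.\ \cite{Emek}.
A good has $G$ equally likely variants, and each of $B$ buyers values each
variant at $0$ or $1$. Each of $S\ge2$ sellers announces a partition of the
variants and runs a second price auction among the buyers who choose her. The
main theorem of \cite{PST} says that the social welfare is then at most $1+1/S$
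times that of any revenue maximizing monopolist, and that this is tight. Two
further tight bounds accompany it. If the monopolist breaks ties in favor of
welfare, the ratio is at most $\min\{S,B\}/S$. If $B\ge S$ and every buyer wants
some variant, the ratio is at least $1/G$ in every subgame perfect equilibrium
in which the buyers use pure strategies.%
\footnote{These are Theorems 6.4--6.8 of \cite{PST}. All numbering and all
comparisons refer to the arXiv version; we have not seen the text of the
journal version.}

The only earlier proof of the upper bounds known to us is the original one. Its
difficulty lies in a lower bound on the monopolist's welfare
\cite[Lemmas 6.1 and 6.2]{PST}. That argument takes a block of an arbitrary
optimal partition, splits it in two different ways, and follows the ranking of
three bidders through several cases. The main theorem then needs three more
cases and an optimization over an auxiliary parameter.

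We do not examine the blocks of the monopolist's partition. Instead we write
down one optimal partition, which yields two numbers: its revenue $r$, and the
number $\ell$ of wanted variants that it gives away for free. Measured in units
of $1/G$, the welfare of any optimal monopolist is at least $r$ and at least
$\ell$, while $S$ competing sellers together produce at most $Sr+\ell$. This is
the main theorem. Our partition has welfare $r+\ell$, and this gives the bound
for favorable tie-breaking. To be self-contained we also prove tightness and the
lower bound. There, and in counting the welfare of a competition, we follow
\cite{PST} with small changes.

Partitioning variants is the same as bundling goods with additive values, and
pairing is a known device in that literature. Emek et al.\ \cite{Emek} use blocks
of size two to raise revenue when the valuation matrix is the identity. Ghosh,
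Nazerzadeh and Sundararajan \cite{Ghosh} show that optimal bundling is NP-hard
for general valuations, and approximate it by merging goods that have different
highest bidders. They also show that some optimal bundling retains half of the
optimal welfare. Miltersen and Sheffet \cite[proof of Theorem 5.2]{MS} pair
fractions of variants with different highest bidders to bound the revenue of
randomized signals. What we add is that, for binary valuations and a uniform
prior, a maximum pairing is exactly optimal, and that the comparison with
competition can be read off from it.

\subsection{Organization}

Section~\ref{sec:model} recalls the model. Section~\ref{sec:monopoly} constructs
the optimal partition, and Section~\ref{sec:competition} counts the welfare of a
competition. Section~\ref{sec:versus} deduces the main result,
Theorem~\ref{thm:main}, and then treats tightness and the lower bound.
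Section~\ref{sec:conclusion} sums up.

\section{Model}\label{sec:model}

\subsection{Definitions}

There are non-empty finite sets $S$ of sellers, $B$ of buyers and $G$ of
variants, and the same letters denote their sizes. Buyer $b$ has value
$v_b^g\in\{0,1\}$ for variant $g$, and \emph{wants} $g$ if $v_b^g=1$. We assume
that not all values are zero, since otherwise all welfare is zero and there is
no ratio to bound. For $A\subseteq G$ put $v_b(A)=\sum_{g\in A}v_b^g$.

Each seller $s$ announces a partition $\pi_s$ of $G$ into \emph{blocks}. Having
seen $\pi=(\pi_s)_{s\in S}$, the buyers choose sellers simultaneously. We write
$f_b(\pi)$ for the choice of $b$, and $B_s$ for the set of buyers who choose $s$.
Each seller then draws a uniformly random variant, reveals its block $A$, and
holds a second price auction in which $b\in B_s$ bids her expected value
$v_b(A)/|A|$.

Let $V_1(C,A)\ge V_2(C,A)$ be the two largest entries of the list
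$(v_b(A))_{b\in C}$, where a missing entry counts as $0$. The utilities of a
seller $s$ and of a buyer $b\in B_s$ are
\[
u_s=\frac1G\sum_{A\in\pi_s}V_2(B_s,A),\qquad
u_b=\frac1G\sum_{A\in\pi_s}\max\{v_b(A)-V_2(B_s,A),\,0\}.
\]
A strategy profile is a \emph{subgame perfect equilibrium} (SPE) if the buyers
play a Nash equilibrium after every tuple of partitions and no seller gains by
deviating. It is \emph{semi-pure} if the buyers' strategies are pure.

\subsection{Social Welfare}

The social welfare is the probability that the good goes to a buyer who wants
it, averaged over the sellers:
\[
SW(\pi,f)=\frac{T(\pi,f)}{SG},\qquad\text{where}\quad
T(\pi,f)=\sum_{s\in S}\sum_{A\in\pi_s}V_1(B_s,A).
\]
A monopolist faces all the buyers. For her partition $\sigma$ we write
\[
R(\sigma)=\sum_{A\in\sigma}V_2(B,A),\qquad W(\sigma)=\sum_{A\in\sigma}V_1(B,A),
\]
so that her revenue is $R(\sigma)/G$ and the welfare is $SW(\sigma)=W(\sigma)/G$.
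All these quantities extend to mixed strategies by taking expectations. Let
$\Gamma$ be the set of the monopolist's revenue maximizing strategies, and let
$\Gamma'\subseteq\Gamma$ consist of those with the largest welfare.

\section{Social Welfare in a Monopoly}\label{sec:monopoly}

Call a variant \emph{contested} if at least two buyers want it, and
\emph{private} if exactly one buyer, its \emph{owner}, wants it. A \emph{pair}
consists of two private variants with different owners. Fix a largest family of
disjoint pairs. Let
\begin{itemize}
\item $d$ be the number of contested variants,
\item $m$ be the number of pairs in the family, and
\item $\ell$ be the number of private variants left unpaired.
\end{itemize}
Put $r=d+m$. Let $\tau$ be the partition whose blocks are the $m$ pairs and the
singletons of all other variants.

\begin{lemma}\label{lem:pairing}
The partition $\tau$ maximizes revenue, with $R(\tau)=r$ and $W(\tau)=r+\ell$.
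\end{lemma}

\begin{proof}
A pair or a contested singleton has $V_1=V_2=1$. A private singleton has $V_1=1$
and $V_2=0$, and an unwanted singleton has $V_1=V_2=0$. This gives both formulas.

Let $A$ be a block of any partition $\sigma$, and let $d_A$ be the number of
contested variants in $A$. If $V_2(B,A)$ exceeds $d_A$, then each of the two
highest bidders owns at least $V_2(B,A)-d_A$ private variants in $A$. So every
block $A$ contains at least $V_2(B,A)-d_A$ disjoint pairs. Summing over the
blocks gives $m\ge R(\sigma)-d$, that is, $R(\sigma)\le r$.
\end{proof}

Let $M=\max_b v_b(G)$.

\begin{corollary}\label{cor:monopoly}
If $\sigma\in\Gamma$, then $W(\sigma)\ge r$ and $W(\sigma)\ge M\ge\ell$.
If $\sigma\in\Gamma'$, then also $W(\sigma)\ge r+\ell$.
\end{corollary}

\begin{proof}
As $V_1\ge V_2$, we have $W(\sigma)\ge R(\sigma)=r$. Summing
$V_1(B,A)\ge v_b(A)$ over the blocks gives $W(\sigma)\ge v_b(G)$ for every $b$.
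The $\ell$ unpaired private variants all have the same owner, or else we could
add a pair, so $M\ge\ell$. Finally $\tau\in\Gamma$, so $\sigma\in\Gamma'$ implies
$W(\sigma)\ge W(\tau)=r+\ell$.
\end{proof}

\section{Social Welfare in a Competition}\label{sec:competition}

The following count is essentially that of \cite[Lemma 6.3]{PST}.

\begin{lemma}\label{lem:count}
If $S\ge2$, every strategy profile satisfies $T\le Sr+\ell$ and $T\le BM$.
\end{lemma}

\begin{proof}
It suffices to consider pure profiles. Fix a winner for each block of each seller
who has buyers. Then $T$ counts the triples $(s,b,g)$ such that $b$ wants $g$ and
wins the block of $g$ at seller $s$. A buyer visits only one seller. Hence each
buyer occurs in at most $M$ triples, which gives $T\le BM$, and each private
variant occurs in at most one. A contested variant occurs in at most $S$
triples, so
\[
T\le Sd+2m+\ell\le S(d+m)+\ell. \qedhere
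\]
\end{proof}

\section{Monopoly versus Competition}\label{sec:versus}

\subsection{Upper Bound}

\begin{theorem}\label{thm:main}
Let $(\pi,f)$ be any pure or mixed strategy profile of the competition among
$S\ge2$ sellers, for instance an SPE. Then
\begin{align}
\frac{SW(\pi,f)}{SW(\sigma)}&\le\frac{\min\{S+1,B\}}{S}\le1+\frac1S
&&\text{for every }\sigma\in\Gamma,\label{eq:any}\\
\frac{SW(\pi,f)}{SW(\sigma)}&\le\frac{\min\{S,B\}}{S}\le1
&&\text{for every }\sigma\in\Gamma'.\label{eq:best}
\end{align}
\end{theorem}

\begin{proof}
The ratio equals $T/(S\cdot W(\sigma))$. Apply Lemma~\ref{lem:count} and
Corollary~\ref{cor:monopoly}. For $\sigma\in\Gamma$ they give
$T\le BM\le B\cdot W(\sigma)$ and
\[
T\le Sr+\ell\le(S+1)\cdot W(\sigma).
\]
For $\sigma\in\Gamma'$ they also give $T\le S(r+\ell)\le S\cdot W(\sigma)$.
\end{proof}

This proves Theorems 6.4 and 6.6 of \cite{PST}. The welfare estimate behind the
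original proof \cite[Lemma 6.2]{PST} is a by-product. It concerns the number of
wanted variants plus the number of contested ones. That sum is $2r+\ell$, so by
Corollary~\ref{cor:monopoly} it is at most $3W(\sigma)$ on $\Gamma$ and at most
$2W(\sigma)$ on $\Gamma'$.

For tightness we adapt the examples of \cite{PST}, giving the buyers' play
explicitly in every subgame. In all the examples each buyer wants exactly one
variant. We say that she \emph{occupies} the block containing it at the seller
she chooses. Her utility is $1/G$ if she is the only occupant, and $0$ otherwise.
A seller earns $1/G$ for each block with at least two occupants.

\begin{theorem}\label{thm:tight}
For all $S\ge2$ and $B\ge1$, each of the ratios $\min\{S+1,B\}/S$ in
\eqref{eq:any} and $\min\{S,B\}/S$ in \eqref{eq:best} is attained by some
valuations, some pure SPE and some $\sigma$ in $\Gamma$ or $\Gamma'$, respectively.
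\end{theorem}

\begin{proof}
First let there be a single variant, wanted by all, and send buyer $i$ to seller
$\min\{i,S\}$. The sellers have no choice to make. Either every buyer is alone or
every seller has a buyer, so this is an SPE. Its welfare is $\min\{S,B\}/S$ and
the monopolist's is $1$. This settles \eqref{eq:best}, and also \eqref{eq:any}
when $B\le S$.

Now let $B\ge S+1$ and $G=2$. The last buyer wants variant $1$, and all the others
want variant $2$. Both partitions have $R=1$, so the one-block partition is in
$\Gamma$. Its welfare is $1/2$.

In the competition let all sellers disclose the variant. Buyer $i<B$ always goes
to seller $\min\{i,S\}$. The last buyer goes to the first seller who discloses,
or to seller $1$ if none does. The block of variant $2$ is always occupied at
every seller, so no buyer $i<B$ gains by moving. The last buyer gets her largest
possible utility if some seller discloses, and gets $0$ everywhere otherwise.
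A seller who deviates alone has the same buyers of variant $2$ as before and no
other buyer, so her revenue is unchanged. This is therefore an SPE. Its welfare
is $(S+1)/(2S)$, and the ratio is $(S+1)/S$.
\end{proof}

\subsection{Lower Bound}

The argument below is that of \cite[Theorem 5.2 and Example 5.1]{PST}.

\begin{theorem}\label{thm:lower}
Let $B\ge S\ge2$, and suppose that every buyer wants some variant. For every
semi-pure SPE $(\pi,f)$ and every $\sigma\in\Gamma$,
\[
\frac{SW(\pi,f)}{SW(\sigma)}\ge\frac1G .
\]
For all $S\ge2$ and $G\ge1$, equality holds in an example with $B=SG$.
\end{theorem}

\begin{proof}
Fix the announced partitions. If every seller has a buyer, then each seller
contributes at least $1$ to $T$. Otherwise every buyer could secure a utility of
at least $1/G$ by moving to a seller with no buyers. In equilibrium she therefore
wins a block of positive value, and $T\ge B$. Either way $T\ge S$. Hence
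$SW(\pi,f)\ge1/G$, while $SW(\sigma)\le1$.

For equality, take a buyer $(s,g)$ for every seller $s$ and variant $g$, who wants
only $g$. All variants are contested, so $r=G$ and $SW(\sigma)=1$ by
Corollary~\ref{cor:monopoly}. Let every seller announce the one-block partition.
Buyer $(s,g)$ goes to $s$, unless $s$ is the only seller to deviate. In that case
exactly one of the buyers $(s,\cdot)$ stays to occupy each block of $\pi_s$, and
the rest of them go to a fixed other seller. In every subgame all blocks of all
sellers are occupied, so no buyer gains by moving. A seller who deviates alone
earns $0$. This is thus an SPE, and its welfare is $1/G$.
\end{proof}

The restriction to semi-pure equilibria, which the proof in \cite{PST} also uses,
is needed. With $S=B=2$ and one variant wanted by both buyers, independent uniform
choices form an equilibrium whose ratio is $3/4<1/G$.

\section{Conclusion}\label{sec:conclusion}

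With binary valuations and a uniform prior, a maximum pairing solves the
monopolist's problem. In units of $1/G$, competition yields welfare at most
$r+\ell/S$. Every optimal monopolist yields at least $\max\{r,\ell\}$, and one
of them yields $r+\ell$. Comparing these three quantities shows that competition
gains at most a factor of $1+1/S$, and gains nothing when the monopolist breaks
ties in favor of welfare.

\begin{thebibliography}{9}

\bibitem{Emek}
Y.~Emek, M.~Feldman, I.~Gamzu, R.~Paes Leme and M.~Tennenholtz.
Signaling schemes for revenue maximization.
\emph{ACM Transactions on Economics and Computation} 2(2), 2014.
arXiv:1202.1590.

\bibitem{Ghosh}
A.~Ghosh, H.~Nazerzadeh and M.~Sundararajan.
Computing optimal bundles for sponsored search.
In \emph{Workshop on Internet and Network Economics (WINE)}, 2007.

\bibitem{MS}
P.~B.~Miltersen and O.~Sheffet.
Send mixed signals -- earn more, work less.
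In \emph{ACM Conference on Electronic Commerce (EC)}, 2012.
arXiv:1202.1483.

\bibitem{PST}
G.~Polevoy, R.~Smorodinsky and M.~Tennenholtz.
Signalling competition and social welfare (working paper).
arXiv:1203.6610, 2012. Journal version: Signaling competition and social welfare,
\emph{ACM Transactions on Economics and Computation}, 2014.

\end{thebibliography}

\end{document}
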